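# Network-Independent Step Sizes for Distributed Gradient Play in Strongly Monotone Games: The Threshold Is $\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a Nash equilibrium of a strongly monotone game can be learned by distributed gradient play with a step size that does not depend on the network. Let the game mapping be $\mu$-strongly monotone and $L$-Lipschitz, and let $\kappa=L/\mu$. If $\kappa\le\sqrt2$, every step size below $1/(8L)$ gives geometric convergence, for nonlinear games, any number of players, and any connected graph with symmetric lazy weights. If $\kappa>\sqrt2$, no step size works on all networks, and we find the critical step size with its exact leading constant. Moreover, the threshold cannot be raised by any linear time-invariant consensus-based method with finite memory and one gradient evaluation per iteration. This class includes the GRANE, momentum, optimistic, and gradient tracking schemes. Network-independent steps remain possible in ill-conditioned games that are close to potential games, where we obtain a convergence time linear in $\kappa$, up to a logarithm.

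## I. Introduction

In markets, power grids, and communication systems, the cost of an agent often depends on actions that she cannot observe. A standard remedy is distributed gradient play. Each player keeps an estimate of the joint action, averages it with the estimates of her neighbors, and corrects her own coordinate by a gradient step. This paper asks what the players must know about the network to choose the size of that step.

Tatarenko and Nedić [1] proved that the procedure converges geometrically in strongly monotone games. Its single parameter is an advantage over the earlier GRANE algorithm [2]. However, their step size vanishes as the number of players grows and as the spectral gap of the network shrinks. The work [3] removes the first dependence for a close variant and treats constraints and time-varying graphs. A proximal-point method is studied in [4], and an extrapolated method with quadratic dependence on the condition number in [5]. To our knowledge, all constant-step guarantees for such consensus-based schemes in this class of games restrict a parameter in terms of the network.

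In distributed optimization, by contrast, EXTRA and NIDS admit steps of order $1/L$ on every network with symmetric lazy weights [6], [7]. For games, such conclusions have required special structure. The work [8] obtains one when the extended game mapping is monotone, but this forces each partial gradient to be independent of the opponents' actions. Diagonally dominant games can be treated in a maximum norm [9]. Exact potential games can be treated by convexity, in the spirit of [10]. Neither argument covers all games of a given condition number $\kappa>1$.

We show that there is a sharp transition at $\kappa=\sqrt2$. Up to this value, plain gradient play needs no information about the network. Above it, such information is needed by every method in a class that contains the usual accelerations and corrections.

The convergence proof tests the recursion against the game mapping and against its Hilbert transform in time. The second test function is borrowed from Kaplan's work on parabolic equations [11]. We also use the positivity behind Zames–Falb multipliers [12], the continuation argument of [13], and exponential weights as in [14]. The description of distributed methods as linear systems in feedback with gradients follows [15].

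Section II describes the game, and Section III states the results. Sections IV and V prove the convergence and impossibility statements. Section VI compares the bounds with earlier ones, and Section VII concludes.

**Notations.** We write $[n]=\{1,\dots,n\}$, $s_+=\max\{s,0\}$, and $\|x\|_P^2=x^TPx$. Vectors carry the Euclidean norm and matrices the Frobenius norm. The entrywise and Kronecker products are $\circ$ and $\otimes$, and $M^+$ is the pseudoinverse of $M$. The diagonal matrix with diagonal $v$ is $\mathrm{Diag}(v)$, and $E_k=\frac1k\mathbf 1\mathbf 1^T\in\mathbb R^{k\times k}$. The imaginary unit is $\mathrm i$.

## II. Problem Formulation

There are $n\ge2$ players. Player $i$ chooses $x_i\in\mathbb R$ and has a cost $J_i(x)$ that is differentiable in $x_i$. The game mapping is
$$F(x)=[\nabla_1J_1(x),\dots,\nabla_nJ_n(x)]^T.$$
For a pair of points $x,y$ and a mapping $G$, we abbreviate $\Delta x=x-y$ and $\Delta G=G(x)-G(y)$. Inequalities between such increments are required for all pairs.

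**Assumption 1.** For some $\mu>0$, $\langle\Delta F,\Delta x\rangle\ge\mu\|\Delta x\|^2$.

**Assumption 2.** For some $L>\mu$, $\|\Delta F\|\le L\|\Delta x\|$. We set $\kappa=L/\mu$.

**Assumption 3.** The players communicate over a connected undirected graph. The mixing matrix $W$ is symmetric and stochastic, its off-diagonal entries are positive exactly on the edges, and $w_{ii}\ge1/2$.

**Remark 1.** Assumptions 1–2 describe the same games as in [1], where each $\nabla_iJ_i$ is $L_i$-Lipschitz. Such a mapping $F$ is $(\sqrt n\max_iL_i)$-Lipschitz. The laziness condition $w_{ii}\ge1/2$ can be enforced by passing to $(I+W)/2$. Symmetry, which [1] does not require, is essential here. The Appendix shows that without it the threshold drops to $1$.

The eigenvalues of $W$ lie in $[0,1]$, and the second largest one, $\sigma$, is less than $1$. We measure the network by
$$R=\max_j(\mathcal L^+)_{jj},\qquad \mathcal L=I-W .$$
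The spectral decomposition of $\mathcal L$ gives $\frac12\le1-\frac1n\le R\le\frac1{1-\sigma}$.

**Definition 1.** A joint action $x^*$ is a *Nash equilibrium* if each $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$ over the action set of player $i$.

Under Assumptions 1–2 there is exactly one equilibrium, namely the zero of $F$ [16].

## III. Nash Equilibrium Learning without Knowledge of the Network

Player $i$ holds an estimate $x_{(i)}\in\mathbb R^n$ of the joint action. These estimates are the rows of a matrix $\mathbf x$, and $\mathbf x^*=\mathbf 1x^{*T}$. With $\tilde F(\mathbf x)=\mathrm{Diag}(\nabla_1J_1(x_{(1)}),\dots,\nabla_nJ_n(x_{(n)}))$, the algorithm of [1] is
$$\mathbf x^{t+1}=W\mathbf x^t-\alpha\tilde F(\mathbf x^t),\qquad\alpha>0.\tag{1}$$
It *converges geometrically* if there are $C$ and $\rho<1$ such that $\|\mathbf x^t-\mathbf x^*\|\le C\rho^t\|\mathbf x^0-\mathbf x^*\|$ for all $\mathbf x^0$ and $t$.

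**Theorem 1.** *(a) Under Assumptions 1–3, algorithm (1) converges geometrically whenever*
$$\frac1\alpha>4L\big(1+\sqrt{\kappa^2-1}\big)+\mu(\kappa^2-2)_+(R+2).\tag{2}$$
*In particular, if $\kappa\le\sqrt2$, every $\alpha<1/(8L)$ works for all $n$ and all networks.*

*(b) Let $\kappa>\sqrt2$, $\bar R\ge2$, and*
$$\frac1\alpha<\mu(\kappa^2-2)(\bar R-1)-\kappa L.\tag{3}$$
*Then there are a quadratic game and a network with $R\le\bar R$, satisfying Assumptions 1–3, for which (1) has an unbounded trajectory.*

Fix $\mu$, $L$, and $\bar R\ge2$. Let $\alpha^*$ be the supremum of the step sizes that work for all games with these constants and all networks with $R\le\bar R$. The two parts give
$$-2\kappa L\;\le\;\frac1{\alpha^*}-\frac{(L^2-2\mu^2)_+}{\mu}\,\bar R\;\le\;8\kappa L .$$
Thus the coefficient of the network term in (2) is exact for every $\kappa$.

One may hope to raise the threshold by a more elaborate procedure.

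**Definition 2.** A *linear method with memory $d$* is specified by continuous functions $p_k,q_k:[0,1]\to\mathbb R$, $k\in[d]$. On a network $W$ it runs
$$\mathbf x^t=\sum_{k=1}^d\big[p_k(W)\mathbf x^{t-k}-q_k(W)\mathbf u^{t-k}\big],\qquad\mathbf u^t=\tilde F(\mathbf x^t),\qquad t\ge0,\tag{4}$$
where $\mathbf x^t=\mathbf u^t=0$ for $t<0$. The functions may depend on $\mu$, $L$, and $n$, but not on $W$.

When started from rest and written in terms of the points where gradients are evaluated, the following schemes have this form: algorithm (1), the unconstrained GRANE, the variant in [3], their heavy-ball, Nesterov, and optimistic versions, and the recursions of EXTRA, NIDS, and gradient tracking [17] applied to $\tilde F$. Any fixed number of communication rounds per iteration is allowed.

**Theorem 2.** *For every $\kappa>\sqrt2$ and $d\ge1$ there is a number of players $n$ with the following property. For each linear method with memory $d$, some quadratic $n$-player game and some network satisfy Assumptions 1–3, and yet $\mathbf x^t$ does not converge to $\mathbf x^*$.*

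The obstruction comes from the non-potential part of the game. The next result allows arbitrary $\kappa$ when this part is small, and it gives an explicit rate.

**Theorem 3.** *Let Assumptions 1–3 and one of the following conditions hold.*

1. *$\kappa<\sqrt2$. In this case put $\varepsilon=2-\kappa^2$.*
2. *$F(x)=Ax+h$ and, for some $a\in(0,1)$, $|\mathrm{Im}\,v^*Av|\le a\,\mathrm{Re}\,v^*Av$ for all $v\in\mathbb C^n$. Put $\varepsilon=1-a^2$.*
3. *$F-\nabla\Phi$ is Lipschitz with constant $\mu/(3\sqrt\kappa)$ for some $\Phi\in C^1(\mathbb R^n)$. Put $\varepsilon=1/3$.*

*Then algorithm (1) with $\alpha=1/(16L)$ satisfies*
$$\|\mathbf x^t-\mathbf x^*\|\le\tau e^{-t/\tau}\|\mathbf x^0-\mathbf x^*\|,\qquad\tau=10^4\,n\kappa R/\varepsilon.\tag{5}$$

The numerical constants in (5) are not optimized. The games in Theorem 1(b) satisfy the inequality in condition 2 with $a=\sqrt{\kappa^2-1}$, so no value $a>1$ can be allowed there.

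Constraints do not lower the threshold.

**Corollary 1.** *Let Assumptions 1–3 hold with $\kappa\le\sqrt2$, and restrict the actions to a product $\Omega$ of nonempty closed intervals. Put $T(x)=\mathrm{Proj}_\Omega(x-\mu L^{-2}F(x))$. Then (1), with $F(x)$ replaced by $x-T(x)$ and $\alpha=1/16$, converges geometrically to the constrained Nash equilibrium. Estimates initialized in $\Omega$ remain in $\Omega$.*

Player $i$ needs only her own gradient and action set to evaluate $T_i$.

## IV. Proof of the Convergence Results

All the convergence statements follow from one proposition. Its hypothesis compares $F$ with a gradient mapping and with a symmetric linear mapping.

**Definition 3.** Let $a,\gamma\ge0$ and $\varepsilon\in[0,1]$. The mapping $F$ has an *$(a,\varepsilon,\gamma)$-splitting* if
$$F(x)=\nabla\Phi(x)+aG_1(x),\qquad aF(x)=Sx+G_2(x),$$
where $\Phi\in C^1$, $S=S^T$, and, for some symmetric positive definite $P_1,P_2$,
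$$\|\Delta x\|_{P_1}^2+\|\Delta G_1\|^2_{P_1^{-1}}\le2\langle\Delta F,\Delta x\rangle,\tag{6}$$
$$\|\Delta x\|_{P_2}^2+\|\Delta G_2\|^2_{P_2^{-1}}\le2(1-\varepsilon)\langle\Delta F,\Delta x\rangle+2\gamma\|\Delta x\|^2.\tag{7}$$

**Proposition 1.** *Let $F$ and $W$ satisfy Assumptions 1–3, and let $F$ have such a splitting.*

*(a) If $1/\alpha>4(1+a)L+\gamma(R+2)$, then (1) converges geometrically.*

*(b) If $a\le1$, $\gamma=0$, $\varepsilon>0$, and $\|\Delta F\|^2\le3L\langle\Delta F,\Delta x\rangle$, then (5) holds for $\alpha=1/(16L)$.*

Translate so that $x^*=0$. After adjusting $G_1,G_2$ by constants and $\Phi$ by an affine function, we may assume that $G_1,G_2,\Phi,\nabla\Phi$ vanish at $0$. Mappings on $\mathbb R^n$ act on matrices row by row.

Fix $\eta\ge0$, put $r=e^\eta$, and extend a trajectory by $\mathbf x^t=0$ for $t<0$. Define
$$X^t=r^t\mathbf x^t,\quad Y^t=r^tF(\mathbf x^t),\quad U^t=r^t\tilde F(\mathbf x^t),\quad Z_k^t=r^tG_k(\mathbf x^t).$$
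The matrix $U^t$ is the diagonal part of $Y^t$. Norms and inner products of sequences are summed over $t\in\mathbb Z$. In Lemmata 1–3 we assume $\|X\|<\infty$, which makes the other sequences square summable too. This assumption is removed afterwards. We write $\Theta=\|X\|\|Y\|$.

Let $(\partial X)^t=r^{-1}X^{t+1}-X^t=r^t(\mathbf x^{t+1}-\mathbf x^t)$. Then (1) reads
$$\partial X+\mathcal LX+\alpha U=B,\tag{8}$$
where $B^{-1}=r^{-1}X^0$ is the only nonzero term of the sequence $B$.

We use the transform $\hat X(\omega)=\sum_tX^te^{-\mathrm i\omega t}$, $|\omega|<\pi$. Let $\mathcal H$, $\mathcal D$, and $\mathcal N$ be the operators with multipliers
$$-\mathrm i\,\mathrm{sgn}\,\omega,\qquad|\sin\omega|,\qquad1-r^{-1}\cos\omega,$$
respectively. They map real sequences to real sequences. They commute with each other and with left and right multiplication by constant matrices. The Hilbert transform $\mathcal H$ is a skew-adjoint isometry with $\mathcal H^2=-I$, while $\mathcal D$ and $\mathcal N$ are positive semidefinite. Comparing multipliers gives
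$$\partial=-r^{-1}\mathcal H\mathcal D-\mathcal N,\qquad\mathcal N=\tfrac12\partial^*\partial+\tfrac12(1-r^{-2})I.\tag{9}$$

We begin with estimates that do not use the splitting.

**Lemma 1.** *We have*
$$\|\partial X\|\le2\alpha\|U\|+2\|X^0\|+3\eta\|X\|,\tag{10}$$
$$\langle\mathcal LX,X\rangle^{1/2}\le\alpha\sqrt R\,\|U\|+\sqrt{nR}\,\|X^0\|\qquad\text{if }\eta=0,\tag{11}$$
$$\mu^2\|X\|^2\le\|Y\|^2\le2n\|U\|^2+3nR\langle\mathcal LY,Y\rangle.\tag{12}$$

*Proof.* With $z=e^{\mathrm i\omega}$, equation (8) gives
$$(zI-W)\hat X=\hat B-\alpha\hat U+(1-r^{-1})z\hat X.$$
For $w\in[0,1]$ we have $|z-w|\ge1-w$, and hence $|z-1|\le2|z-w|$. Diagonalizing $W$ and using Parseval's identity, we bound the norm of the sequence $X^{t+1}-X^t$ by $2(\alpha\|U\|+\|X^0\|+\eta\|X\|)$. This sequence differs from $\partial X$ by at most $\eta\|X\|$ in norm, which proves (10).

If $\eta=0$, the bound $|z-w|\ge1-w$ also gives
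$$\langle\mathcal LX,X\rangle^{1/2}\le\|(\mathcal L^+)^{1/2}(B-\alpha U)\|.$$
Since each $U^t$ is diagonal, $\langle\mathcal L^+U,U\rangle\le R\|U\|^2$. The eigenvalues of $\mathcal L^+$ are at most $\mathrm{trace}\,\mathcal L^+\le nR$. This proves (11).

For $y\in\mathbb R^n$ with mean $\bar y$, the Cauchy–Schwarz inequality gives $|y_i-\bar y|^2=|e_i^T\mathcal L^+\mathcal Ly|^2\le R\,y^T\mathcal Ly$. Hence, for every $j$,
$$\|y\|^2=n\bar y^2+\sum_i|y_i-\bar y|^2\le2ny_j^2+3nR\,y^T\mathcal Ly.$$
Apply this to column $j$ of $Y^t$ and sum over $j$ and $t$. The remaining inequality in (12) follows from $\|F(x)\|\ge\mu\|x\|$. ∎

Next we transfer (6) and (7) to whole trajectories.

**Lemma 2.** *For $\mathcal M\in\{\mathcal L,\mathcal N\}$,*
$$|\langle\mathcal H\mathcal MX,Z_2\rangle|\le(1-\varepsilon)\langle\mathcal MX,Y\rangle+\gamma\langle\mathcal MX,X\rangle.\tag{13}$$
*Moreover,*
$$|\langle\mathcal NX,Z_1\rangle|\le\langle\mathcal NX,Y\rangle\le\tfrac L2\|\partial X\|^2+\eta\Theta,\tag{14}$$
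$$|\langle\mathcal H\mathcal DX,Z_1\rangle|\le\langle\mathcal DX,Y\rangle+16\eta\Theta.\tag{15}$$

*Proof.* Let $\mathcal M\in\{\mathcal L,\mathcal N,\mathcal D\}$. Since $\mathcal H$ is an isometry, both $|\langle\mathcal MX,Z_k\rangle|$ and $|\langle\mathcal H\mathcal MX,Z_k\rangle|$ are at most
$$\tfrac12\langle\mathcal MX,XP_k\rangle+\tfrac12\langle\mathcal MZ_k,Z_kP_k^{-1}\rangle.\tag{16}$$

The forms of $\mathcal L$ and $\mathcal N$ are sums of inner products of increments with nonnegative weights. For $\mathcal L$, the increments are taken over the pairs $(x^t_{(i)},x^t_{(j)})$ with weights $\frac12w_{ij}r^{2t}$. For $\mathcal N$, by (9), they are taken over $(x_{(i)}^{t+1},x^t_{(i)})$ with weights $\frac12r^{2t}$, and over $(x^t_{(i)},0)$ with weights $\frac12(1-r^{-2})r^{2t}$. Summing (6) and (7) with these weights proves (13) and the first part of (14). The second part follows from Assumption 2 and $1-r^{-2}\le2\eta$.

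For $\mathcal D$ we use the Fourier series
$$|\sin\omega|=\sum_{k=2,4,\dots}c_k|e^{\mathrm ik\omega}-1|^2,\qquad0<c_k=\frac2{\pi(k^2-1)}\le\frac1{k^2}.$$
Consider the quadratic form $\Psi(x,y,g)=2\langle x,y\rangle-\|x\|^2_{P_1}-\|g\|^2_{P_1^{-1}}$, summed over rows, and let $\xi^t=(\mathbf x^t,F(\mathbf x^t),G_1(\mathbf x^t))$. By (6), $\Psi(\xi^t-\xi^s)\ge0$ and $\Psi(\xi^t)\ge0$. In particular, both $\sum_tr^{2t}\Psi(\xi^t)$ and $\langle X,XP_1\rangle+\langle Z_1,Z_1P_1^{-1}\rangle$ lie in $[0,2\Theta]$.

Put $d_k=\sum_t\Psi(r^{t+k}\xi^{t+k}-r^t\xi^t)$. Expanding the quadratic form gives
$$d_k=\sum_tr^{2t+k}\Psi(\xi^{t+k}-\xi^t)-(r^k+r^{-k}-2)\sum_tr^{2t}\Psi(\xi^t).$$
Thus $d_k\ge-4k^2\eta^2\Theta$ when $k\eta\le1$. For every $k$, bounding the terms of $\Psi$ separately gives $d_k\ge-8\Theta-4\cdot2\Theta=-16\Theta$. Therefore
$$\sum_kc_kd_k\ge-16\Theta\sum_{k\ge1}\min\{\eta^2,k^{-2}\}\ge-32\eta\Theta.$$
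Finally, expression (16) for $\mathcal D$ and $Z_1$ equals $\langle\mathcal DX,Y\rangle-\frac12\sum_kc_kd_k$. This proves (15). ∎

The following inequality is the central step. When $\gamma=0$, its right-hand side contains no network term.

**Lemma 3.** *We have*
$$\begin{aligned}\alpha\|U\|^2+\varepsilon\langle\mathcal LX,Y\rangle\le{}&\gamma\langle\mathcal LX,X\rangle+\big((1+a)L+\tfrac\gamma2\big)\|\partial X\|^2\\&+\eta\big((3+19a)\Theta+\gamma\|X\|^2\big)+a\|X^0\|\|Y\|.\end{aligned}\tag{17}$$

*Proof.* First pair (8) with $Y$. Since $\langle U,Y\rangle=\|U\|^2$ and $\langle B,Y\rangle=0$,
$$\alpha\|U\|^2+\langle\mathcal LX,Y\rangle=-\langle\partial X,Y-aZ_1\rangle-a\langle\partial X,Z_1\rangle.\tag{18}$$
Inequality (6) implies $|\langle\Delta G_1,\Delta x\rangle|\le\langle\Delta F,\Delta x\rangle$. Hence $|\langle\Delta\nabla\Phi,\Delta x\rangle|\le(1+a)\langle\Delta F,\Delta x\rangle$. Integrating along segments and using Assumptions 1–2, we get
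$$-\langle\nabla\Phi(x),y-x\rangle\le\Phi(x)-\Phi(y)+\tfrac{(1+a)L}2\|y-x\|^2,\qquad|\Phi(x)|\le(1+a)\langle F(x),x\rangle.$$
Apply the first inequality to $x=x^t_{(i)}$ and $y=x^{t+1}_{(i)}$, and sum with weights $r^{2t}$. The values of $\Phi$ contribute $(1-r^{-2})\sum_{t,i}r^{2t}\Phi(x^t_{(i)})$. Thus
$$-\langle\partial X,Y-aZ_1\rangle\le(1+a)\big(\tfrac L2\|\partial X\|^2+2\eta\Theta\big).\tag{19}$$
By (9), (14), and (15),
$$-a\langle\partial X,Z_1\rangle\le ar^{-1}\langle\mathcal DX,Y\rangle+16a\eta\Theta+a\langle\mathcal NX,Y\rangle.\tag{20}$$

To control $\langle\mathcal DX,Y\rangle$, apply $\mathcal H$ to (8) and pair with $Y$ again. The gradient step drops out. Indeed, $\mathcal HU$ is a sequence of diagonal matrices, so
$$\langle\mathcal HU,Y\rangle=\langle\mathcal HU,U\rangle=0.$$
Since $\mathcal H\partial=r^{-1}\mathcal D-\mathcal H\mathcal N$, we obtain
$$r^{-1}\langle\mathcal DX,Y\rangle=\langle\mathcal H(\mathcal N-\mathcal L)X,Y\rangle+\langle\mathcal HB,Y\rangle.$$
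Multiply by $a$ and substitute $aY=XS+Z_2$ in the first term on the right. The operator $X\mapsto\mathcal H(\mathcal N-\mathcal L)XS$ is skew-adjoint, so $XS$ contributes nothing. By (13),
$$ar^{-1}\langle\mathcal DX,Y\rangle\le(1-\varepsilon)\langle(\mathcal L+\mathcal N)X,Y\rangle+\gamma\langle(\mathcal L+\mathcal N)X,X\rangle+a\|X^0\|\|Y\|.\tag{21}$$
Insert (19)–(21) into (18). Then (14) and $\langle\mathcal NX,X\rangle\le\frac12\|\partial X\|^2+\eta\|X\|^2$ give (17). ∎

It remains to remove the summability assumption. Call $(\alpha,\eta)$ *stable* if, for some $C$, every trajectory satisfies $\|X\|\le C\|X^0\|$.

**Lemma 4.** *(i) The pair $(\alpha,0)$ is stable for all sufficiently small $\alpha>0$.*

*(ii) The stable pairs form an open subset of $(0,\infty)\times[0,\infty)$.*

*(iii) Suppose that a closed segment of pairs contains a stable one. Suppose also that, with one constant $C$ for the whole segment, $\|X\|<\infty$ implies $\|X\|\le C\|X^0\|$. Then every pair on the segment is stable with this constant.*

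*Proof.* Part (i) is the small-step regime of [1], and we include a short argument. Write $\bar{\mathbf x}=E_n\mathbf x$ and $\mathbf x_\perp=\mathbf x-\bar{\mathbf x}$. The mapping $\tilde F$ is $L$-Lipschitz, so
$$\langle W\mathbf x,\tilde F(\mathbf x)\rangle\ge\tfrac\mu n\|\bar{\mathbf x}\|^2-2L\|\mathbf x\|\|\mathbf x_\perp\|.$$
Young's inequality then yields
$$\|W\mathbf x-\alpha\tilde F(\mathbf x)\|^2\le(1+O(\alpha^2))\|\mathbf x\|^2-\tfrac{2\alpha\mu}n\|\bar{\mathbf x}\|^2-\tfrac{1-\sigma^2}2\|\mathbf x_\perp\|^2.$$
For small $\alpha$, each step therefore shrinks the norm by a fixed factor.

For (ii), restart a trajectory of a stable pair at time $s\le N$. This gives $\|X^N\|\le C\|X^s\|$. Summing the squares over $s$ gives $(N+1)\|X^N\|^2\le C^4\|X^0\|^2$. Hence $\|X^N\|\le\frac14\|X^0\|$ for some fixed $N$.

Since $\tilde F$ is Lipschitz and $\tilde F(0)=0$, passing to a nearby pair $(\alpha',\eta')$ changes $X^N$ by $O(|\alpha-\alpha'|+|\eta-\eta'|)\|X^0\|$, uniformly in $X^0$. So all sufficiently close pairs satisfy $\|X^N\|\le\frac12\|X^0\|$. Iterating this bound shows that they are stable.

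For (iii), all stable pairs on the segment have the constant $C$. Passing to the limit in finite partial sums of $\|X\|^2$ shows that they form a closed set. This set is also nonempty and relatively open. ∎

*Proof of Proposition 1.* (a) Take $\eta=0$ and assume $\|X\|<\infty$. The constants below do not depend on the trajectory and are uniform on compact intervals of admissible step sizes.

We have $\langle\mathcal LY,Y\rangle\le L^2\langle\mathcal LX,X\rangle$, so (11) and (12) give $\|Y\|\le C_1(\|U\|+\|X^0\|)$. Substituting (10) and (11) into (17) yields
$$\alpha\big[1-\alpha\big(4(1+a)L+\gamma(R+2)\big)\big]\|U\|^2\le C_2\|X^0\|\big(\|U\|+\|X^0\|\big).$$
The bracket is positive. Therefore $\|U\|\le C_3\|X^0\|$, and $\|X\|\le\|Y\|/\mu\le C_4\|X^0\|$.

Apply Lemma 4 to the segment joining a small step size to $\alpha$. It shows that $(\alpha,0)$ is stable. By openness, so is $(\alpha,\eta)$ for some $\eta>0$, which gives geometric convergence.

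(b) Let $0\le\eta\le1/\tau$ and $\|X\|<\infty$. By (10),
$$\|\partial X\|^2\le6\alpha^2\|U\|^2+24\|X^0\|^2+54\eta^2\|X\|^2.$$
We also have $\langle\mathcal LY,Y\rangle\le3L\langle\mathcal LX,Y\rangle$, $\|X\|\le\|Y\|/\mu$, and $108\kappa\eta\le1$. With $\alpha=1/(16L)$, inequality (17) gives
$$\frac{\|U\|^2}{64L}+\frac\varepsilon{3L}\langle\mathcal LY,Y\rangle\le\frac{23\eta}\mu\|Y\|^2+48L\|X^0\|^2+\|X^0\|\|Y\|.$$
Put $K=256nLR/\varepsilon\ge256L$. By (12), the left-hand side is at least $\|Y\|^2/K$. Also, $23\eta/\mu\le0.6/K$. Solving the quadratic inequality gives $\|Y\|\le3K\|X^0\|$, and hence $\|X\|\le\tau\|X^0\|$.

By part (a), the pair $(\alpha,0)$ is stable. Lemma 4(iii) extends the bound to all trajectories at $\eta=1/\tau$, and (5) follows. ∎

*Proof of Theorem 1(a).* Let $a=\sqrt{\kappa^2-1}$ and $G(x)=F(x)-\mu x$. Assumptions 1–2 give
$$\|\Delta G\|^2\le(L^2-\mu^2)\|\Delta x\|^2=a^2\mu^2\|\Delta x\|^2.$$
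Choose
$$\Phi=\tfrac\mu2\|x\|^2,\quad G_1=G/a,\quad P_1=\mu I,\qquad S=a\mu I,\quad G_2=aG,\quad P_2=a^2\mu I.$$
The left-hand sides of (6) and (7) are at most $2\mu\|\Delta x\|^2$ and $2a^2\mu\|\Delta x\|^2$. So this is a splitting with $\varepsilon=(2-\kappa^2)_+$ and $\gamma=\mu(\kappa^2-2)_+$. Apply Proposition 1(a). ∎

*Proof of Theorem 3.* We check the hypotheses of Proposition 1(b). Write $b=\langle\Delta F,\Delta x\rangle$.

In case 1, use the splitting just constructed and $\|\Delta F\|^2\le\kappa Lb$.

In case 2, let $A_s$ and $A_k$ be the symmetric and skew parts of $A$. The hypothesis says that $A_s^{-1/2}A_kA_s^{-1/2}$ has spectral norm at most $a$. Hence $\|A_k\Delta x\|^2_{A_s^{-1}}\le a^2b$ and $\|\Delta F\|^2\le L\|A\Delta x\|^2_{A_s^{-1}}\le2Lb$. Take $\Phi=\frac12x^TA_sx+h^Tx$, $G_1=A_kx/a$, $P_1=A_s$, $S=aA_s$, and $P_2=a^2A_s$. The left-hand sides of (6) and (7) are then at most $2b$ and $2a^2b$.

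In case 3, take $a=1/(3\sqrt\kappa)$, $G_1=(F-\nabla\Phi)/a$, and $P_1=\mu I$, so that (6) holds. The function $\Phi$ is convex and $(1+a)L$-smooth. Cocoercivity of its gradient gives $\|\Delta\nabla\Phi\|^2\le(1+a)^2Lb$. Since $\|\Delta G_1\|^2\le Lb$, we get $\|\Delta F\|^2\le(1+2a)^2Lb\le3Lb$. With $S=0$ and $P_2=\mu I/2$, the left-hand side of (7) is at most $(\frac12+\frac23)b\le\frac43b$. ∎

*Proof of Corollary 1.* The constrained equilibrium is the fixed point of $T$ [16], and $\|\Delta T\|^2\le(1-\kappa^{-2})\|\Delta x\|^2\le\frac12\|\Delta x\|^2$. So $x-T(x)$ is strongly monotone and has a Lipschitz constant below $2$. Moreover,
$$\tfrac12\|\Delta x\|^2+2\|\tfrac12\Delta x-\Delta T\|^2\le2\langle\Delta x-\Delta T,\Delta x\rangle.$$
Hence $G_1=G_2=x/2-T(x)$ and $P_1=P_2=S=I/2$ give a $(1,0,0)$-splitting, and Proposition 1(a) applies. Since $\alpha\le w_{ii}$, each updated coordinate is a convex combination of feasible values. ∎

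## V. Proof of the Impossibility Results

Both lower bounds use clusters of players that communicate well internally and poorly with each other. Let $n=m\ell$ with $m\ge2$ and $\ell$ even. Define the orthogonal projections
$$\Pi_0=E_n,\qquad\Pi_1=(I_m-E_m)\otimes E_\ell,\qquad\Pi_2=I_m\otimes(I_\ell-E_\ell).$$
For $w\in[\frac12,1)$, the matrix
$$W=\Pi_0+w\Pi_1+\tfrac12\Pi_2=\tfrac12I+(w-\tfrac12)I_m\otimes E_\ell+(1-w)E_n$$
satisfies Assumption 3.

Let $\delta=\sqrt{L^2-\mu^2}$ and $Q=I_{\ell/2}\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Consider $F(x)=Ax+h$, where $A$ is one of the matrices
$$A^\pm=\mu I+\delta\big(E_m\pm(I_m-E_m)\big)\otimes Q.$$
This is the game mapping for the costs $J_i=\frac\mu2x_i^2+x_i(h_i+\sum_{j\ne i}A_{ij}x_j)$. The Kronecker product is skew and orthogonal, so Assumptions 1–2 hold.

Put $b_1=\mu+\mathrm i\delta$, $b_2=\mu\pm\mathrm i\delta$, and $v=(1,-\mathrm i,\dots,1,-\mathrm i)^T$. Then $Av=b_1v$. Trajectories of (4) are linear in $h$, so we may take $h=v$ and return to real games through real and imaginary parts. For a linear method, define
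$$g_w(z)=\frac{\sum_kq_k(w)z^{d-k}}{z^d-\sum_kp_k(w)z^{d-k}}.$$

**Lemma 5.** *For $h=v$ and large $|z|$,*
$$\sum_{t\ge0}\mathbf x^tz^{-t}=-\frac z{z-1}\,\frac{g_1\Pi_0+g_w\Pi_1+g_{1/2}\Pi_2}{\chi}\,\mathrm{Diag}(v),\tag{22}$$
*where*
$$n\chi=n+b_1g_1+(m-1)b_2g_w+\big(n\mu-b_1-(m-1)b_2\big)g_{1/2}.\tag{23}$$
*If $\chi/g_1$ is a rational function with a zero in $|z|>1$, the trajectory is unbounded.*

*Proof.* Write $M=g_1\Pi_0+g_w\Pi_1+g_{1/2}\Pi_2$, and let $\hat u$ be the $z$-transform of the diagonal of $\mathbf u^t$. By (4), the transform of $\mathbf x^t$ is $-M\,\mathrm{Diag}(\hat u)$. Since $u_i^t=\sum_jA_{ij}\mathbf x^t_{ij}+v_i$,
$$(I+A\circ M)\hat u=\tfrac z{z-1}v.$$
Now $A\circ\Pi_0=A/n$ and $A\circ I=\mu I$. The matrix $A\circ(\Pi_0+\Pi_1)$ is the block-diagonal part of $A$ divided by $\ell$, and it multiplies $v$ by $(b_1+(m-1)b_2)/n$. Therefore $(I+A\circ M)v=\chi v$, which proves (22).

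For a bounded trajectory, the transform of $\Pi_0\mathbf x^t$ is holomorphic in $|z|>1$. So $g_1/\chi$ cannot have a pole there. ∎

*Proof of Theorem 1(b).* For algorithm (1), $g_w=\alpha/(z-w)$. Take $A^-$, $\ell=2$, and $1-w=1/(2(\bar R-1))$. Since $\mathcal L^+=\Pi_1/(1-w)+2\Pi_2$,
$$R=\tfrac{m-1}m(\bar R-1)+1\le\bar R.$$
As $m\to\infty$, locally uniformly in $\zeta\ne0$,
$$\chi(1+\zeta/n)\to\frac{\alpha b_1}\zeta+\psi,\qquad\psi=1+\alpha(\bar R-1)\bar b_1+\alpha b_1.$$
Condition (3) says exactly that
$$\mathrm{Re}(\psi\bar b_1)=\mu+\alpha(\bar R-1)(2\mu^2-L^2)+\alpha L^2<0.$$
Thus the zero $-\alpha b_1/\psi$ of the limit has a positive real part. By Hurwitz's theorem, for large $m$ the function $\chi$ has a zero with $\mathrm{Re}\,z>1$. Since $g_1$ is finite and nonzero there, Lemma 5 applies. ∎

For a general method, the ratio $g_w/g_1$ may have zeros and poles at many scales. The next lemma finds a scale, matched to a number of clusters $m$, at which it is almost a monomial.

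**Lemma 6.** *For every integer $D\ge1$ and every $\varepsilon_0>0$ there is an integer $N$ with the following property. Let $f$ be a real rational function with at most $D$ finite zeros and at most $D$ finite poles, counted with multiplicity. Suppose that $f(0)=0$ and that $|f|\ge\frac12$ on a circle $|s|=s_0$. Then there are $m\in\{2^2,2^3,\dots,2^N\}$, $\varrho\in(0,s_0/2]$, $j\in[D]$, and $\varsigma\in\{-1,1\}$ such that*
$$|(m-1)f(\varrho\zeta)-\varsigma\zeta^j|\le\varepsilon_0\qquad\text{for }\tfrac12\le|\zeta|\le2.$$

*Proof.* Write $f(s)=c\prod_k(s-s_k)^{\pm1}$. By Jensen's formula, the mean of $\ln|f|$ on $|s|=e^y$ is
$$\varphi(y)=\ln|c|+\sum_k\pm\max\{y,\ln|s_k|\}.$$
This function is continuous and piecewise linear, with integer slopes in $[-D,D]$. It tends to $-\infty$ as $y\to-\infty$, and $\varphi(\ln s_0)\ge-\ln2$.

Fix $\beta\ge1$. Call $y$ exceptional if it lies within $\beta$ of $\ln s_0$ or of some finite $\ln|s_k|$. The values of $\varphi$ at exceptional points are covered by $2D+1$ intervals of length $2\beta D$. The levels $-\ln(2^k-1)$, $k\ge2$, lie below $-\ln2$ and are at least $\ln2$ apart. So, for $N$ large in terms of $\beta$ and $D$, some level $-\ln(m-1)$ with $m\in\{2^2,\dots,2^N\}$ avoids these intervals.

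Let $y<\ln s_0$ be the first point where $\varphi$ reaches this level, and put $\varrho=e^y$. This point is not exceptional. Hence $\varrho\le s_0/2$, and $\varphi$ is linear near $y$ with a slope $j\ge1$.

On $\varrho/2\le|s|\le2\varrho$, each factor $s-s_k$ equals either $s(1+O(e^{-\beta}))$ or $-s_k(1+O(e^{-\beta}))$. Consequently,
$$f(s)=c's^j\big(1+O_D(e^{-\beta})\big),\qquad|c'|\varrho^j=e^{\varphi(y)}=\frac1{m-1}.$$
The constant $c'$ is real, because nonreal zeros and poles come in conjugate pairs. Taking $\beta$ large in terms of $D$ and $\varepsilon_0$ completes the proof. ∎

*Proof of Theorem 2.* We first choose $n$. Write $b_1=Le^{\mathrm i\theta}$. Since $\cos\theta=1/\kappa$ and $\kappa>\sqrt2$, we have $\theta\in(\pi/4,\pi/2)$. For $j\in[2d]$ and $\varsigma=\pm1$, consider the polynomial
$$b_1+\varsigma b_2\zeta^j.\tag{24}$$
If $\varsigma=-1$, select the game $A^+$, so that $\zeta=1$ is a root. If $\varsigma=1$, select $A^-$, so that $\zeta=e^{\mathrm i(2\theta-\pi)/j}$ is a root. In both cases the root has a positive real part. This is the only use of $\kappa>\sqrt2$.

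Surround each such root by a closed disc inside $\{\mathrm{Re}\,\zeta>0,\ \frac12<|\zeta|<2\}$ whose boundary contains no root of the corresponding polynomial. Choose $\varepsilon_0$ so that each polynomial has modulus greater than $2L\varepsilon_0$ on its circle. Take $N$ from Lemma 6 with $D=2d$, and set $n=2^{N+1}$. This number depends only on $\kappa$ and $d$.

Suppose that a linear method with memory $d$ converges to the equilibrium for all the $n$-player games and networks above. For $h=v$, the limit is $-\frac n{b_1}\Pi_0\mathrm{Diag}(v)$. Multiply (22) by $z-1$ and let $z\downarrow1$. Abel's theorem gives
$$g_1/\chi\to n/b_1,\qquad g_w/\chi\to0,\qquad g_{1/2}/\chi\to0.$$
Dividing (23) by $\chi$ then shows that $1/\chi\to0$. Thus $g_1\not\equiv0$, and the rational functions $1/g_1$ and $g_w/g_1$ vanish at $z=1$ for every $w\in[\frac12,1)$.

Put $z=1+s$ and $f(s)=g_w(z)/g_1(z)$. By (23),
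$$\frac{n\chi}{g_1}=b_1+(m-1)b_2f(s)+e(s),\tag{25}$$
where $e$ does not depend on $w$ and $e(0)=0$. There are finitely many choices of $m$ and of the sign in $A^\pm$. So we can fix $s_0>0$ such that $|e(s)|\le L\varepsilon_0$ on $|s|\le s_0$ for all of them. We also require that the circle $|z-1|=s_0$ avoid the zeros of the numerator and denominator of $g_1$.

By continuity of $p_k$ and $q_k$, we have $f\to1$ uniformly on this circle as $w\to1$. Fix $w<1$ such that $|f|\ge\frac12$ there. Lemma 6 now provides $m,\varrho,j,\varsigma$.

Use $m$ clusters of size $\ell=n/m$, which is even, and the game selected for $\varsigma$. With $s=\varrho\zeta$, the function (25) differs from (24) by at most $2L\varepsilon_0$ on the chosen disc. In particular, it is holomorphic there. By Rouché's theorem it has a zero in the disc, where $\mathrm{Re}\,z>1$. Lemma 5 gives an unbounded trajectory, a contradiction. ∎

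## VI. Comparison with Known Step Sizes and Rates

The table compares orders of magnitude for $\sigma$ close to $1$ and fixed $\varepsilon$. The time constant is the reciprocal of the guaranteed exponential rate. The bounds of [1] are converted to $L$ by Remark 1, in the way most favorable to them.

| Result | Games | Step size | Time constant |
|---|---|---|---|
| [1], Theorem 1 | all | $(1-\sigma)/(\kappa^3L)$ | $n\kappa^4/(1-\sigma)$ |
| [3], Theorem 1 | all | $(1-\sigma)/(\kappa L)$ | $n\kappa^2/(1-\sigma)$ |
| Theorem 1 | all | $1/\big(\kappa L+\mu(\kappa^2-2)_+R\big)$ | not estimated |
| Theorem 3 | conditions 1–3 | $1/L$ | $n\kappa R$ |

On a ring with edge weights $1/4$, we have $1/(1-\sigma)\asymp n^2$ and $R\asymp n$. For the games of Theorem 3, the step size thus increases from order $1/(\kappa Ln^2)$ to order $1/L$. The time constant decreases from order $\kappa^2n^3$ to order $\kappa n^2$.

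The factor $nR$ cannot be improved on any network, even by tuning $\alpha$. Indeed, for $F(x)=\mu x$, column $j$ of $\mathbf x^t$ evolves by the symmetric matrix $W-\alpha\mu e_je_j^T$. Choose $j$ with $(\mathcal L^+)_{jj}=R$, and let $y=R\mathbf 1-\mathcal L^+e_j$. Then $y_j=0$, $y^T\mathcal Ly=R$, and $\|y\|^2\ge nR^2$. So the matrix has an eigenvalue of at least $1-1/(nR)$ for every $\alpha$. For fixed $\kappa<\sqrt2$, knowledge of the network can therefore improve the worst-case time constant of (1) by at most a constant factor, counting time constants below one iteration as one.

## VII. Conclusion

Distributed gradient play admits a network-independent step size for all strongly monotone games of condition number $\kappa$ if and only if $\kappa\le\sqrt2$. No linear method of bounded memory has a larger threshold. Above the threshold, the critical step size is asymptotic to $\mu/((L^2-2\mu^2)\bar R)$ as $\bar R\to\infty$.

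The lower bounds are worst-case statements over weighted networks, and they use small link weights. Theorem 2 does not cover adaptive gains, several gradient evaluations per iteration as in [5], or separate dynamics for a player's own coordinate. The thresholds for such schemes, and for time-varying symmetric networks, are not determined here.

## Appendix

We show that symmetry of $W$ cannot be replaced by double stochasticity. For every $\kappa>1$ there is a quadratic game such that each $\alpha>0$ leads to divergence on some ring with lazy, doubly stochastic weights.

Let $\beta=\sqrt{\kappa^2-1}/\pi$ and $F(x)=Ax$, where $A_{ii}=1$ and $A_{ij}=\beta/(i-j)$ for $i\ne j$. By Hilbert's inequality, the skew matrix $A-I$ has spectral norm at most $\pi\beta$. So Assumptions 1–2 hold with $\mu=1$ and $L=\kappa$.

Let $W=(1-\lambda)I+\lambda C$, where $C$ is the cyclic permutation matrix with $C_{i,i+1}=1$. If $I+\alpha A\circ(zI-W)^{-1}$ has a null vector $u\ne0$, then $z^t(zI-W)^{-1}\mathrm{Diag}(u)$ solves (1). Put $z=1-\lambda+\lambda/\phi$ with $0<|\phi|<1$. Then
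$$\big[(zI-W)^{-1}\big]_{ij}=\frac{\phi}{\lambda(1-\phi^n)}\,\phi^{(j-i)\bmod n}.$$
After a diagonal similarity, the singularity condition becomes
$$\det\Big(I-M(-\phi^n)+\frac{\lambda(1-\phi^n)}{\alpha\phi}I\Big)=0.\tag{26}$$
Here $M(c)$ has zero diagonal, entries $\beta/|i-j|$ above the diagonal, and entries $c\beta/|i-j|$ below it.

Fix $n$ so large that $\frac\beta2\ln n>1$ and $2^{1/n}\cos(\pi/n)>1$. The matrix $M(0)$ is nilpotent, and all row sums of $M(1/2)$ exceed $1$. Hence $M(c)$ has Perron root $1$ for some $c\in(0,1/2)$.

At $\lambda=0$, the left-hand side of (26) is therefore a nonzero polynomial with the root $\phi_0=c^{1/n}e^{\mathrm i\pi/n}$, and $\mathrm{Re}(1/\phi_0)>1$. For small $\lambda>0$, Hurwitz's theorem gives a nearby root, for which $\mathrm{Re}\,z>1$. This unstable eigenvalue persists when $C$ is replaced by $(1-\lambda')C+\lambda'C^T$ with small $\lambda'>0$. The underlying graph is then an undirected ring, as in [1].
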